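# An Incompressible Brownian Rounding Method for the Placement Problem in Very Large-Scale Integration Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The placement problem asks for nonoverlapping cell positions of minimum half-perimeter wirelength. Even for $n$ equal square cells and two-pin nets, where it is the two-dimensional arrangement problem, the best published approximation ratio is $O(\log n)$. We give a randomized polynomial-time algorithm with ratio $(\log n)^{2/3}(\log\log n)^{O(1)}$ for equal square cells, weighted nets of bounded size, and any fixed utilization below one. For planar and other minor-free netlists the exponent is $1/2$. The algorithm solves a convex relaxation with rectified linear overlap constraints. It then moves the cells by Brownian motions, correlated so that the smoothed cell density hardly changes where it is large. A legalization step removes all remaining overlap.

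## 1 Introduction

A placement tool has two tasks: it must keep the wires short, and it must keep the cells apart. Analytical methods combine both tasks in one objective. Yue, Dai and Yu [1] keep the exact half-perimeter wirelength (HPWL), penalize overlap by piecewise-linear hat functions, and apply a subgradient method with Gaussian disturbances, followed by legalization. Their analysis concerns Clarke stationarity of the penalized objective. It does not compare the final wirelength with the optimum, which is the question studied here.

Such comparisons are known for unit cells and two-pin nets. Hansen [2] obtained the ratio $O(\log^2 n)$. Even, Naor, Rao and Schieber [3] obtained $O(\log n\log\log n)$ using spreading metrics. Rotter and Vygen [4] combined that method with tree embeddings [5] to reach $O(\log n)$. The ratio $O(\sqrt{\log n})$ was claimed in [6], but its proof was invalidated in [4]. With fixed cells, polynomial ratios are unavoidable unless P = NP [7].

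The $O(\log n)$ algorithm orders the cells and lays them along a space-filling curve. Rotter and Vygen showed that the reduction to an ordering problem can itself lose a factor $\Theta(\log n)$. A better ratio therefore calls for a rounding method that works in the plane.

In this paper, the Gaussian disturbance does the rounding. Every cell performs a standard planar Brownian motion, and cells that are close in the relaxation move almost together. If each cell is smoothed by its remaining variance, the density is a martingale. Left alone, this martingale accumulates variance over $\log n$ scales. We prevent this by imposing linear constraints on the velocities. The part of the velocity field that violates the constraints is reissued with a shorter correlation length, and this is repeated. Halving the correlation length multiplies the squared gradient by four, and it divides our bound on the violating part by four. All repetitions therefore obey the same cost bound.

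Several ingredients come from earlier work. Spreading metrics of negative type were used for linear arrangement in [8, 9]. Rounding inside a subspace of constraints comes from discrepancy theory [10–12], and Brownian rounding of semidefinite programs appears in [13]. We also use a local embedding lemma of Arora, Lee and Naor [14], and random cyclic shifts as in [7].

Section 2 states the results and constructs the relaxation and its embeddings. Section 3 describes the stochastic algorithm, Section 4 analyzes it, and Section 5 treats legalization.

## 2 The placement problem and mathematical models

### 2.1 The problem definition

Let $V$ be a set of $n$ unit square cells. Each net $e\subseteq V$ has a weight $c_e\ge0$ and satisfies $2\le|e|\le M$. The region is $[0,W]\times[0,H]$, with integers $W\le H\le2W$. A placement $(x_v,y_v)_{v\in V}$ of the centers is *legal* if the cells lie in the region and have disjoint interiors. We minimize

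$$\mathrm{HPWL}=\sum_e c_e\Big(\max_{u,v\in e}|x_u-x_v|+\max_{u,v\in e}|y_u-y_v|\Big).$$

Let OPT be the minimum over nonoverlapping placements in the whole plane. It is a lower bound for every region.

**Theorem 1.** *Fix $0<\delta\le1/2$ and suppose that $n\le(1-\delta)WH$. A randomized polynomial-time algorithm finds, with high probability, a legal placement on the unit grid with*

$$\mathrm{HPWL}\le(\log n)^{2/3}(\log\log n)^{O(1)}\sqrt{\log M}\cdot\mathrm{OPT}.$$

**Theorem 2.** *If, in addition, the nets are the edges of a graph excluding a fixed minor, the ratio is $(\log n)^{1/2}(\log\log n)^{O(1)}$.*

We may assume that $n$ is large. Put $L=\log_2n$ and $\ell=\log_2L$. We write $A\lesssim B$ for $A=O(B)$, and $A\preceq B$ for $A\le\ell^{O(1)}B$. Constants may depend on $\delta$ and on the excluded minor.

A *scale* is a power of two in $[1,n^2]$. Let $a$ be the scale in $[\sqrt L,2\sqrt L)$. The letter $t$ always denotes a scale in $[a,2n)$. Embeddings take values in Hilbert spaces, and $\Delta f$ means $f(u)-f(v)$.

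### 2.2 A rectified linear relaxation

A metric $d$ has *negative type* if $\sqrt d$ is Euclidean. Write $d(e)$ for the diameter of $e$. We minimize $\sum_ec_ed(e)$ over metrics of negative type on $V$, subject to $1\le d(u,v)\le2\sqrt n$ for $u\ne v$ and

$$\sum_u\operatorname{ReLU}\big(1-d(u,v)/r\big)\le9r^2\qquad\text{for all }v\text{ and all scales }r.$$

This is a semidefinite program. Its constraints impose a hat penalty of the kind used in [1] at every scale.

A nonoverlapping placement gives the feasible metric

$$\min(|x_u-x_v|,\sqrt n)+\min(|y_u-y_v|,\sqrt n).$$

Indeed, $\min(|x-x'|,R)=\frac12\|1_{[x,x+R]}-1_{[x',x'+R]}\|_2^2$, and at most $(2r+1)^2$ cells contribute to the constraint at scale $r$. Hence the optimal value is at most OPT.

Fix an optimal $d$, and scale the weights so that $\sum_ec_ed(e)=1$. The closed balls satisfy

$$|B(v,r)|\lesssim r^2\qquad(r\ge1).\tag{1}$$

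Choose one cell $v_e$ in each net, and define

$$\mu(v)=\frac1n+\sum_{e:\,v_e=v}c_ed(e),\qquad \omega_t(v)=\max_{\text{scales }r\le L^4t}\frac{\mu(B(v,r))}{r^2}.$$

Thus $\mu(V)=2$ and $\omega_t\ge1/n$.

We use the following known results.

* **(T1)** [15], [16, Lemma 3.1]. For each $r$, one can sample a partition of $V$ into sets of diameter at most $r$ that splits any given ball $B(v,s)$ with probability $O(Ls/r)$.
* **(T2)** [17]. There is a 1-Lipschitz embedding $f_0$ with $\|\Delta f_0\|\gtrsim d(u,v)/L$.
* **(T3)** [18, Lemma 5.2]. There is a 1-Lipschitz map $\mathcal T_r$ of Hilbert space with $\|\mathcal T_rx\|=r$ and $\|\mathcal T_rx-\mathcal T_rx'\|\ge\frac12\min(r,\|x-x'\|)$.
* **(T4)** [14, Lemma 4.4]. If $d$ has negative type, then for all $r>0$ and $k\ge2$ there is a 1-Lipschitz embedding that separates $u$ and $v$ by at least $r/(C\sqrt{\log k})$ whenever $r\le d(u,v)\le3r$ and $|B(v,CLr)|\le k\,|B(v,r/(C\sqrt{\log k}))|$. Here $C$ is absolute.

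Apply (T4) at $r/2$ for the $O(\ell)$ values $k=2^{2^i}\le n^4$. Truncate by (T3) and take the normalized direct sum. This gives 1-Lipschitz maps $\varphi_r$ with $\|\varphi_r\|\le r$ such that, for $1\le g\le2L$,

$$\|\Delta\varphi_r\|\ge\frac r{\ell\sqrt g}\quad\text{if }\ \frac r2<d(u,v)\le r\ \text{ and }\ |B(v,L^2r)|\le2^g\Big|B\Big(v,\frac r{\ell\sqrt g}\Big)\Big|.\tag{2}$$

These conditions are linear in the Gram matrix, so the maps can be computed by semidefinite programming. As usual, we ignore numerical precision.

### 2.3 Regular systems of embeddings

The algorithm uses the following structure.

**Definition 1.** Let $1\le\kappa\le L$. A *$\kappa$-regular system* consists of embeddings $F_t,G_t$ and numbers $1\le\gamma(v)\le L$ and $1\le g_t(v)\le2L$ with three properties.

* **(R1)** $\|\Delta F_t\|\preceq\gamma(v)d(u,v)$ and $\sum_t\|\Delta G_t\|^2\preceq\kappa L\,\gamma(v)^2d(u,v)^2$.
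* **(R2)** $\mu\{\gamma>\ell^2\}\le L^{-4}$, and $\sum_tg_t(v)\preceq L$ for every $v$.
* **(R3)** For a scale $s\in[t/a,t]$, put $H_{t,s}=(F_t/s)\oplus(G_t/t)$ and $q(u,v)=e^{-\|\Delta H_{t,s}\|}$. Every $v$ satisfies at least one of
$$\text{(A)}\quad\sum_u\mu(u)q(u,v)\preceq\kappa s^2\omega_t(v),\qquad\qquad\text{(B)}\quad\sum_uq(u,v)\preceq t^2g_t(v)/L.$$
For $s=t/a$, every $v$ satisfies (B).

To build such a system we need to add coordinates at many scales without accumulating their Lipschitz constants. The next lemma adds coordinates only where the current map nearly collapses a heavy set. It then collapses that set exactly, which resets the Lipschitz constant there.

**Lemma 1.** *For $1/L\le\varepsilon\le1$ one can compute an embedding $f_\varepsilon=\bigoplus_rh_{\varepsilon,r}$, with one block for each scale, and a function $1\le\gamma_\varepsilon\le L$ such that*

$$\|\Delta f_\varepsilon\|\preceq\gamma_\varepsilon(v)d(u,v),\qquad\sum_v\mu(v)e^{\gamma_\varepsilon(v)}\lesssim L^3.$$

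*Moreover, for every $v$ and every scale $r$, one of the following holds.*

*(a) $\mu\{u\in B(v,r):\|\Delta f_\varepsilon\|\le\varepsilon r\}\le200\,\varepsilon\,\mu(B(v,32r))$.*

*(b) $\|\Delta h_{\varepsilon,r}\|\ge\sqrt\varepsilon\,\|\Delta\varphi_r\|-r/L^3$ when $d(u,v)\le r$, and $\|\Delta h_{\varepsilon,r}\|\ge\sqrt\varepsilon\,r-r/L^3$ when $d(u,v)>14r$.*

*Proof.* Let $R$ be the power of two in $[L^4,2L^4)$. Split the scales into $O(\ell)$ sequences $r_1>r_2>\cdots$ with ratio $R$. It suffices to treat one sequence and then take the direct sum.

**(i) Construction.** Start with $f=0$. At level $k$, put $r=r_k$ and

$$S(c)=\{u\in B(c,r):\|f(u)-f(c)\|\le2\varepsilon r\}.$$

Among the points $c$ with $\mu(S(c))>200\varepsilon\mu(B(c,32r))$, choose a maximal set of *centers* with mutual distances greater than $6r$. Put

$$\psi_{c,j}(u)=\min\big(1,(j+1-d(u,c)/r)_+\big).$$

Let $P$ be the nearest-point projection onto the ball of radius $3\varepsilon r$ about the origin. First *flatten* $f$, replacing $f(u)$ by

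$$f(u)-\sum_c\psi_{c,2}(u)\,P\big(f(u)-f(c)\big).$$

The summands have disjoint supports. Then append, for each center $c$, the coordinates $\sqrt\varepsilon\,\psi_{c,7}(u)\,(r,\varphi_r(u))$. The final values of these coordinates form $h_{\varepsilon,r}$.

Later flattenings move each point by at most $4\varepsilon r/R$ in total. If $v$ is within $6r$ of a center, the coordinates of that center give (b). Otherwise, $B(v,r)$ is not flattened at this level, and maximality gives $\mu(S(v))\le200\varepsilon\mu(B(v,32r))$. This gives (a).

**(ii) The effect of one level.** Consider the centers within $10r$ of a point $u$. Their sets $S(c)$ are disjoint subsets of $B(u,11r)$, each of measure greater than $200\varepsilon\mu(B(u,11r))$. So there are at most $1/(200\varepsilon)$ such centers.

For $0\le\psi\le1$, the map $x\mapsto x-\psi P(x)$ is 1-Lipschitz. Flattening therefore increases $\|\Delta f\|$ by at most $6\varepsilon d(u,v)$. The coordinates appended for one center are $3\sqrt\varepsilon$-Lipschitz. It follows that one level increases $\|\Delta f\|$ by $O(\min(d(u,v),r))$. There are $O(L/\ell)$ levels, so $f$ is always $L$-Lipschitz.

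**(iii) A local Lipschitz bound.** Put $m=\sum_c\psi_{c,9}$ and $S=\bigcup_cS(c)$. Define $A_0=1$ and

$$A_k(v)=\min\big\{A_{k-1}(v)+11\varepsilon m(v),\ \ 3+2L^3d(v,S)/r\big\}.$$

We claim that, after level $k$, we have $\|\Delta f\|\le A_k(v)d(u,v)$ whenever $d(u,v)\le r/R$.

At most $m(v)$ centers affect the pair $u,v$. The first bound follows by induction, because $\sqrt{(A+6\varepsilon)^2+9\varepsilon j}\le A+11\varepsilon j$ for $A,j\ge1$.

The second bound is trivial if $d(v,S)>r/(2L^2)$. Otherwise, $u$ and $v$ are within $r/L^2$ of the same $S(c)$. Their images are then within $3\varepsilon r$ of $f(c)$, and flattening sends both to $f(c)$. Only the appended coordinates contribute, and they contribute at most $3d(u,v)$. This proves the claim.

**(iv) A potential.** By induction, $A_k$ is $(2L^3/r_k)$-Lipschitz. Hence $|A_{k-1}-A_{k-1}(c)|\le1$ on $B(c,10r)$. We also have $A_k\le3$ on $S$, and $e^{11\varepsilon m}\le1+22\varepsilon m$. For $\Psi_k=\sum_v\mu(v)e^{A_k(v)}$ this gives

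$$\Psi_k-\Psi_{k-1}\le2e^3+\sum_ce^{A_{k-1}(c)}\Big(22e\,\varepsilon\,\mu(B(c,10r))-e^{-1}\mu(S(c))\Big)\le2e^3,$$

since $22e^2<200$.

Finally, let $r_k/R<d(u,v)\le r_k$. Before level $k$ we have $\|\Delta f\|\le A_{k-1}(v)d(u,v)$. By (ii), the remaining levels add $O(d(u,v))$. If $d(u,v)>r_1$, all levels together add $O(d(u,v))$. We may therefore take $\gamma_\varepsilon$ to be the maximum of the $A_k$ over all levels and all sequences. ∎

**Theorem 3.** *The metric $d$ has an $L^{1/3}$-regular system, computable in polynomial time.*

*Proof.* Put $\kappa=L^{1/3}$. Let $\varepsilon$ range over the powers of two in $[1/(\ell^3\kappa),1]$, and define

$$\gamma=\max_\varepsilon\gamma_\varepsilon,\qquad g_t(v)=1+\log_2\frac{|B(v,L^5t)|}{|B(v,t/(\ell a))|}.$$

Property (R2) follows from Lemma 1 and from telescoping.

For a given $t$, let $r$ range over the $O(\ell)$ scales in $[t/a,L^3t]$. Put $\Phi_t=\bigoplus_r\varphi_r$ and

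$$\eta_t(u)=\Big(1-\frac{2\ell a}t\,d\big(u,\{g_t>\kappa^2\}\big)\Big)_+.$$

Define

$$F_t=f_0\oplus\Phi_t\oplus\bigoplus_\varepsilon\ell^2f_\varepsilon,\qquad G_t=\eta_t\,\mathcal T_{\ell^2t}(a\Phi_t)\ \oplus\ \bigoplus_{\varepsilon,r}\frac{\ell^3a}{\sqrt\varepsilon}\,h_{\varepsilon,r}.$$

**(i) Property (R1).** The bound for $F_t$ is immediate. The first block of $G_t$ has Lipschitz constant $\preceq\sqrt L$. If $\eta_t(u)>0$, then

$$\log_2\frac{|B(u,2L^5t)|}{|B(u,t/(2\ell a))|}\ge\kappa^2-1.$$

For each $u$, this happens for $\preceq L/\kappa^2=\kappa$ values of $t$. So the first block contributes $\preceq\kappa Ld(u,v)^2$. Each $h_{\varepsilon,r}$ occurs in $O(\ell)$ of the maps $G_t$. So the other blocks contribute $\preceq\sum_\varepsilon(L/\varepsilon)\|\Delta f_\varepsilon\|^2$, which is within the required bound.

**(ii) Property (R3).** Fix $v,t,s$, and put $g=g_t(v)$ and $r_*=\sqrt g\,t/a$. Call $u$ *negligible* if $\|\Delta H_{t,s}\|\ge\ell^2/4$.

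By (T2), points with $d(u,v)>L^3t/2$ are negligible and have $q\le n^{-3}$. All other negligible points have $q\le L^{-20}$. By (1) and the definition of $\omega_t$, the total contribution of negligible points is within the bounds of both (A) and (B). In particular, (B) holds if all nonnegligible points are at distance $\preceq r_*$ from $v$.

Call $\{u:r/2<d(u,v)\le r\}$ the *shell* $r$. Estimate (2) applies to every shell with $r_*\le r\le L^3t$. There are four cases.

1. *$s=t/a$.* Shells $r\ge\ell^3r_*$ have $a\|\Delta\varphi_r\|\ge\ell^2t$, so they are negligible. Thus (B) holds.

2. *$g>\kappa^2$.* Now $\eta_t(v)=1$. Vectors $x,x'$ of equal norm satisfy $\|x-\eta x'\|\ge\frac12\|x-x'\|$ for $\eta\in[0,1]$. By (T3), the first block of $G_t$ makes the shells $r\ge\ell^3r_*$ negligible. Thus (B) holds.

3. *Alternative (b) of Lemma 1 holds for some $r\in(s,\ell^3\kappa s]$ with $r<r_*$, where $\varepsilon=s/r$.* Since $ar\ge t$, the block $h_{\varepsilon,r}$ of $G_t$ makes every point beyond distance $14r$ negligible. Thus (B) holds.

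4. *None of the above.* Since $g\le\kappa^2$, the map $\Phi_t$ makes the shells $r>\ell^3\kappa s$ negligible. The ball $B(v,s)$ contributes at most $s^2\omega_t(v)$ to (A). Consider one of the $O(\ell)$ remaining shells, and put $\varepsilon=s/r$. Under (b) we have $r\ge r_*$, and (2) shows that $G_t$ makes the shell negligible. Under (a), the points with $\|\Delta f_\varepsilon\|>s$ are negligible, and the others have measure
$$\lesssim\varepsilon r^2\omega_t(v)=rs\,\omega_t(v)\preceq\kappa s^2\omega_t(v).$$
Thus (A) holds. ∎

## 3 The stochastic algorithm

Fix any $\kappa$-regular system. Negative type is not used again.

### 3.1 Classes and labels

Cells differ greatly in the wire weight near them, so we control their densities separately.

For each scale $r$, sample a partition $\mathcal P_r$ by (T1). Call $v$ *unpadded* if, for some $t$, the partition whose scale lies in $[L^{10}t,2L^{10}t)$ splits $B(v,2t)$. The unpadded points have expected measure $O(L^{-8})$. Resample until their measure is at most $L^{-7}$. Define the priority

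$$\pi(v)=\sum_r\Big(\frac{\mu(B(v,r))}{r^2}+\frac{\mu(\mathcal P_r(v))}{|\mathcal P_r(v)|}\Big).$$

By (1), $\sum_v\pi(v)\lesssim L$. Also $\pi\ge\omega_t\ge1/n$.

Put $\Lambda=L^{100}$. The *class* $V_b$ is the set $\{\Lambda^b<\pi\le\Lambda^{b+1}\}$. At most $L$ classes are nonempty.

The *label* of $v\in V_b$ at scale $t$ is the least number $\lambda\in2^{\mathbb Z}$ with $\lambda\ge\max(\omega_t(v),\Lambda^{b-1})$. Each class uses $O(\ell)$ labels, and labels do not increase as $t$ decreases. A *group* consists of all cells with a given class and label.

### 3.2 Density constraints

Let $N_\sigma$ be the planar Gaussian density with covariance $\sigma^2I$. Given positions $X_v\in\mathbb R^2$ and $\sigma\in[t,2t]$, put

$$\rho_S(z)=\sum_{v\in S}N_\sigma(z-X_v),\qquad\rho_b=\rho_{V_b}.$$

A *$t$-square* is a square $Q$ of the grid $t\mathbb Z^2$. Let $z_Q$ be its center, and put $E_Q(x)=\exp(-|x-z_Q|^2/(16t^2))$. A group $S$ and a $t$-square $Q$ form a *dense pair* if $\sum_{v\in S}E_Q(X_v)\ge t^2$.

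For each dense pair and $i=1,2$, expand the function

$$z\longmapsto\big(1_S(v)\,\partial_iN_\sigma(z-X_v)\big)_{v\in V}\in\mathbb R^V$$

at $z_Q$ up to degree $\lceil\ell^2\rceil$. Let $U_\lambda$ be the span of the Taylor coefficients of all dense pairs with label $\lambda$. Its vectors are supported on $\{\omega_t\le\lambda\}$.

**Lemma 2.** *If $X$ is $L^4$-Lipschitz with respect to $d$, then $\sum_\lambda\lambda\dim U_\lambda\preceq t^{-2}$.*

*Proof.* It suffices to bound the sum of the labels of all dense pairs. Say that a pair *dominates* another if their squares are within distance $L^9t$ and its label is at least $L^{20}$ times larger. The pairs dominated by one pair of label $\lambda$ have total label $O(L^{18}\cdot L\cdot L^{-20}\lambda)\le\lambda/2$. So the undominated pairs carry at least half of the sum.

Let $S_\lambda$ be the set of cells of label $\lambda$ lying within $Lt$ of the square of an undominated pair of label $\lambda$. More distant cells contribute less than $1/2$ to the sum that defines a dense pair, and $\sum_QE_Q\lesssim1$. Hence there are $O(|S_\lambda|/t^2)$ such pairs. It remains to show that $\sum_\lambda\lambda|S_\lambda|\preceq1$.

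Cells with $\lambda\le2\pi(v)/\Lambda$ contribute $O(L/\Lambda)$ in total. Every other $v\in S_\lambda$ has a ball $B(v,r)$ with $r\le L^4t$ and $\mu(B(v,r))\ge\lambda r^2/2$. Let $D_\lambda$ be the union of these balls. By the Vitali covering lemma and (1), there are $O(\mu(D_\lambda)/\lambda)$ such cells.

The image of a point of $D_\lambda$ lies within $2L^8t$ of the square of an undominated pair of label $\lambda$. So each point belongs to only $O(\ell)$ of the sets $D_\lambda$, and $\sum_\lambda\mu(D_\lambda)\lesssim\ell$. ∎

### 3.3 Correlated random disturbance

The next lemma gives every cell the same variance while almost satisfying all density constraints.

**Lemma 3.** *One can compute unit vectors $Y_v$ such that*

$$\Big\|\sum_v\beta_vY_v\Big\|^2\preceq\frac{t^2}L\sum_vg_t(v)\beta_v^2\qquad\text{for all }\lambda\text{ and all }\beta\in U_\lambda,\tag{3}$$

$$t\,\|Y_u-Y_v\|\preceq\|\Delta G_t\|+\Gamma(v)d(u,v),\tag{4}$$

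*where $0\le\Gamma\le L^2$. If $X$ is $L^4$-Lipschitz, then $\sum_v\mu(v)\Gamma(v)^2\preceq\kappa$.*

*Proof.* **(i) Construction.** For $0\le k\le m=\log_2a$, put $s_k=t/2^k$. Let $q_k$ be the kernel in (R3) for $s=s_k$, and put $\Theta_k(v)=\sum_u\mu(u)q_k(u,v)$. The triangle inequality gives $|\Delta\ln\Theta_k|\le\|\Delta H_{t,s_k}\|$.

Let $y_v^k$ be the tensor product of two unit vectors. The first comes from the positive semidefinite kernel $\exp(-\|\Delta H_{t,s_k}\|^2/2)$. The second is the hat function $(1-|\cdot-\ln\Theta_k(v)|)_+$, normalized in $L^2(\mathbb R)$. Then

$$\|y_u^k-y_v^k\|\lesssim\|\Delta H_{t,s_k}\|,\qquad|\langle y_u^k,y_v^k\rangle|\le2q_k(u,v),$$

and $y_u^k\perp y_v^k$ whenever $\Theta_k(u)>e^2\Theta_k(v)$.

Let $I_k$ be the set of cells that fail (B) for $s=s_k$. These cells satisfy (A), and $I_m=\emptyset$. Starting from the scalars $w_v^0=1$, define

$$x_v^k=w_v^k\otimes y_v^k,\qquad w_v^{k+1}=\Pi_kx_v^k,\qquad Y_v=\bigoplus_{k=0}^m(I-\Pi_k)x_v^k.$$

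Here $\Pi_k$ is the orthogonal projection onto the span of the vectors $\sum_{v\in I_k}\beta_vx_v^k$ with $\beta\in\bigcup_\lambda U_\lambda$. Since $\Pi_m=0$, the Pythagorean theorem gives $\|Y_v\|=1$. Only $n\times n$ Gram matrices need to be stored.

**(ii) Proof of (3).** The map $I-\Pi_k$ annihilates the sum over $I_k$. The sum over the other cells has squared norm at most $2\sum_{v\notin I_k}\beta_v^2\sum_uq_k(u,v)$. Apply (B) and sum over $k$.

**(iii) Proof of (4).** We have

$$\|w_u^{k+1}-w_v^{k+1}\|\le\|x_u^k-x_v^k\|\le\|w_u^k-w_v^k\|+\|w_v^k\|\,\|y_u^k-y_v^k\|.$$

Together with (R1), this gives (4) with $\Gamma(v)=\gamma(v)\sum_k2^k\|w_v^k\|\le L^2$.

**(iv) The weighted bound.** Choose an orthonormal basis for the range of $\Pi_k$ by the Gram–Schmidt process, in order of increasing $\lambda$. Label $\lambda$ adds at most $\dim U_\lambda$ vectors. Each such vector $\xi$ is a combination of vectors $x_v^k$ with $v\in I_k$ and $\omega_t(v)\le\lambda$.

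By (A) and the orthogonality in (i), $\langle\xi,x_u^k\rangle$ vanishes outside a set $D$ on which $\Theta_k\preceq\kappa s_k^2\lambda$. Apply the Schur test to the matrix $\big(\sqrt{\mu(u)\mu(v)}\langle x_u^k,x_v^k\rangle\big)_{u,v\in D}$. It gives

$$\sum_u\mu(u)\langle\xi,x_u^k\rangle^2\le2\max_D\Theta_k\preceq\kappa s_k^2\lambda.$$

Summing over the basis and using Lemma 2, we obtain

$$\sum_u\mu(u)\|w_u^{k+1}\|^2\preceq\kappa\,4^{-k}.$$

Thus the cells with $\gamma\le\ell^2$ contribute $\preceq\kappa$ to $\sum_v\mu(v)\Gamma(v)^2$. By (R2), the others contribute at most $1$. ∎

### 3.4 The overall algorithm

**Algorithm 1** (incompressible Brownian rounding)

1. Set $X_v=0$ for all $v$, and set $\sigma=2t$ for the largest $t$.
2. For each $t$, in decreasing order, repeat the following until $\sigma=t$:
   1. Compute the spaces $U_\lambda$ and the vectors $Y_v\in\mathbb R^n$ of Lemma 3.
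   2. Draw independent vectors $\xi_1,\xi_2\sim\mathcal N(0,n^{-11}I_n)$.
   3. Add $(\langle Y_v,\xi_1\rangle,\langle Y_v,\xi_2\rangle)$ to every $X_v$, and decrease $\sigma^2$ by $n^{-11}$.
3. Return $X$. At this point $\sigma=a$.

## 4 Analysis of the stochastic algorithm

**Theorem 4.** *There is $1\le K\preceq1$ such that, with probability at least $1/2$, the output satisfies:*

1. *$\sum_ec_e\operatorname{diam}X(e)\preceq\sqrt{\kappa L\log M}$;*
2. *$X$ is $L^4$-Lipschitz, and $\rho_b\le L^5$ everywhere for all $b$;*
3. *$\sum_b\Lambda^b\operatorname{area}\{\rho_b>K\}\le L^{-200}$.*

*Proof.* Interpolate each step by Brownian motion. The phase with scale $t$ lasts for time $3t^2$. Each $X_v$ is a standard planar Brownian motion. By the heat equation, $N_v(z):=N_\sigma(z-X_v)$ is a bounded continuous martingale.

Stop the process when one of the following first occurs:

* a cell moves by $n^{-5}$ within one step;
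* the Lipschitz constant of $X$ reaches $L^4$;
* some $\rho_b$ reaches $L^5$ somewhere.

Parts (i)–(iv) concern the stopped process. In (i)–(iii), fix $z$ and $b$.

**(i) Groups of density at least one.** Suppose that $\rho_S(z)\ge1$ for a group $S\subseteq V_b$, and let $Q$ be the $t$-square containing $z$. Let $x_v$ be the position of $v$ at the start of the current step. Since $N_v(z)\le t^{-2}E_Q(x_v)$, the pair $(S,Q)$ was dense at that time.

Put $\beta_v=1_S(v)\,\partial_iN_\sigma(z-X_v)$. Apply Cauchy's estimates on a polydisc of radius $4\sigma$ about $z_Q$. They bound the Taylor remainder in coordinate $v$ by $O(2^{-\ell^2}t^{-3}E_Q(x_v))$. Since $\rho_b\le L^5$, we have $\sum_{v\in S}E_Q(x_v)\lesssim L^5t^2$. The change of $X$ and $\sigma$ within the step alters each coordinate by $O(n^{-5}t^{-3})$. Hence

$$\beta=\beta'+\beta'',\qquad\beta'\in U_\lambda,\qquad\|\beta''\|_1\le L^{-10}/t,\qquad\|\beta''\|_\infty\le t^{-3}.$$

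Also $\beta_v^2\lesssim t^{-4}N_v(z)$. By (3), the quadratic variation of $\rho_S(z)$ grows at a rate

$$\preceq t^{-2}\Big(L^{-10}+\frac1L\sum_{v\in S}g_t(v)N_v(z)\Big).$$

Condition on the process up to a stopping time $\tau$, and sum over the later phases and over the groups of $V_b$. The martingale property of $N_v(z)$ and (R2) bound the expected total by $\preceq1+\rho_b(z,\tau)$.

**(ii) Groups of density below one.** Let $\chi(x)=x^2$ on $[0,1]$, and $\chi(x)=2x-1$ for $x\ge1$. Within one phase, Itô's formula shows that $\int1_{\{\rho_S<1\}}\,d\langle\rho_S\rangle$ and the increment of $\chi(\rho_S)$ have the same conditional expectation.

Between phases, a cell $v$ that leaves $S$ decreases $\chi(\rho_S)$ by at most $2N_v(z)$. It leaves each group at most once. Moreover, $0\le\chi(x)\le2x$. So the expected quadratic variation of this kind after $\tau$, summed over the groups of $V_b$, is $O(\ell)\,\rho_b(z,\tau)$.

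**(iii) Tails of the density.** Each class has $O(\ell)$ groups. By (i), (ii) and the Cauchy–Schwarz inequality, there is $1\le K_0\preceq1$ such that

$$\mathbb E\big[\langle\rho_b(z)\rangle_{\rm end}-\langle\rho_b(z)\rangle_\tau\mid\mathcal F_\tau\big]\le K_0\big(1+\rho_b(z,\tau)\big).$$

Let $m\ge1$ be an integer, and put $h=4K_0m$. The initial density $\rho_b^0(z)$ is at most $1$. The nonnegative martingale $\rho_b(z)$ reaches $h$ with probability at most $\rho_b^0(z)/h$. For $1\le j<m$, Doob's inequality shows that it continues from $jh$ to $(j+1)h$ with conditional probability at most $K_0(1+jh)/h^2\le1/2$. Integrating over $z$ gives

$$\mathbb E\operatorname{area}\{z:\rho_b(z)\text{ ever reaches }4K_0m^2\}\le2^{-m}|V_b|.\tag{5}$$

Take $m=\lceil\ell^2\rceil$ and $K=4K_0m^2$. Since $\sum_b\Lambda^b|V_b|\lesssim L$, the sum in assertion 3 has expectation $O(L2^{-\ell^2})=o(L^{-200})$.

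**(iv) Wirelength.** Each coordinate of $X_u-X_v$ has quadratic variation $\int\|Y_u-Y_v\|^2$. By (4) and (R1), this is at most $\Xi(v)d(u,v)^2$ for all $u$, where

$$\Xi(v)\preceq\kappa L\gamma(v)^2+\int\Gamma(v)^2t^{-2}.$$

Thus $\Xi\le L^6$ always. Lemma 3 and (R2) give $\sum_v\mu(v)\,\mathbb E\,\Xi(v)\preceq\kappa L$.

For a net $e$, let $Z$ range over the at most $4M$ signed coordinates of $X_u-X_{v_e}$, with $u\in e$. For every $\theta>0$, the exponential martingale gives

$$\mathbb E\exp\big(\theta Z-\theta^2d(e)^2\Xi(v_e)/2\big)\le1.$$

By Jensen's inequality, $\mathbb E\max Z\le\theta^{-1}\ln(4M)+\theta\,d(e)^2\,\mathbb E\,\Xi(v_e)/2$. Optimizing $\theta$ and applying the Cauchy–Schwarz inequality, we obtain

$$\sum_ec_e\,\mathbb E\operatorname{diam}X(e)\lesssim\sqrt{\log M}\sum_v\mu(v)\sqrt{\mathbb E\,\Xi(v)}\preceq\sqrt{\kappa L\log M}.$$

**(v) Early stopping is unlikely.** The first two stopping events have probability $o(1)$, by the exponential maximal inequality and $\Xi\le L^6$. At the third event, $\rho_b\ge L^5/2$ on a disc of radius $1/n$, because $|\nabla\rho_b|\le n$. By (5) with $m=\lceil L^2\rceil$, this also has probability $o(1)$. Markov's inequality, applied to (iii) and (iv), completes the proof. ∎

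## 5 Legalization

Fix an output $X$ that satisfies Theorem 4. Each class now has small density outside a tiny set, but many classes may overlap. We first set aside some cells that have almost no wire weight near them.

**Lemma 4.** *There are sets $A_t\subseteq V$ such that every $t$-square contains $O(Kt^2)$ cells outside $A_t$, and*

$$Z=\{v:d(v,A_t)\le2t\text{ for some }t\}\qquad\text{satisfies}\qquad\mu(Z)\lesssim L^{-7}.$$

*Proof.* Let $v\in V_b$ lie in the $t$-square $Q$. Put $v$ in $A_t$ in either of two cases:

1. $Q$ contains more than $100Kt^2$ cells of $V_b$;
2. $Q$ contains at least $t^2/L$ cells of some class $V_{b'}$ with $b'\ge b+2$.

Let $b$ be the lowest class that remains in $Q$. Classes $b$ and $b+1$ each retain at most $100Kt^2$ cells there, and every higher class has fewer than $t^2/L$. This proves the first assertion.

Every point of $Z$ is either unpadded, or lies in a part meeting some $A_t$ of the partition whose scale is in $[L^{10}t,2L^{10}t)$. The parts that have a cell in $Q$ are mapped to within $2L^{14}t$ of $Q$. They therefore contain $O(L^{34}t^2)$ cells in total. A part $P$ containing $v$ has $\mu(P)\le\pi(v)|P|$.

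In case 1, the pair $(Q,b)$ thus accounts for measure $O(\Lambda^{b+1}L^{34}t^2)$. The integral of $\rho_b$ over the tripled square is at least $50Kt^2$, so $\{\rho_b>K\}$ has area at least $t^2/L^5$ there. By assertion 3 of Theorem 4, these pairs account for measure $O(L^{-61})$ in total.

In case 2, let $b'$ be the highest class with at least $t^2/L$ cells in $Q$. The square accounts for measure

$$\lesssim\Lambda^{b'-1}L^{34}t^2\le\Lambda^{-1}L^{35}\sum_{X_v\in Q}\pi(v).$$

The total over all squares is $O(L^{-64})$. Summing both cases over $t$ and adding the unpadded points proves the lemma. ∎

If $W>2\lceil\sqrt n\rceil$, use only a square of side $2\lceil\sqrt n\rceil$ as the region. Put $T=\lceil\ell^2\sqrt K\rceil$. Divide the region recursively into four *boxes* by halving both sides, rounding to integers. Stop at the largest depth $J$ with $W2^{-J}\ge Ta$. Boxes of depth $j$ have sides $\Theta(Tt_j)$, where $t_j=2^{J-j}a$.

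Sample new partitions by (T1) at all scales. Order $V$ so that, for every $r$, the common refinement of the partitions of scale at least $r$ consists of intervals. Let $m_e$ be the size of the shortest interval containing $e$. By (1) and (T1),

$$\mathbb E\sqrt{m_e}\lesssim1+\sum_rr\cdot\frac{Ld(e)}r\lesssim L^2d(e).\tag{6}$$

Append dummy cells to this order, so that there is one cell for each unit slot of the region.

**Algorithm 2** (legalization)

1. Tile the plane by a randomly translated grid of $W\times H$ rectangles. Map each tile onto the region by an independent uniform translation modulo $(W,H)$. Let $p_v$ be the image of $TX_v$.
2. Call a box of depth $j$ *crowded* if the number of points $p_v$ in it with $v\notin A_{t_j}$ exceeds $1-\delta/2$ times its area. Let $C_j$ be the set of cells $v$ with $p_v$ in such a box.
3. Draw independent uniform numbers $\theta_j\in[0,1]$. A cell $v$ is *loose* at depth $j$ if $d(v,A_{t_i}\cup C_i)\le\theta_it_i$ for some $1\le i\le j$. Dummy cells are always loose.
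4. For $j=1,\dots,J$, distribute the cells of each box of depth $j-1$ among its four children. A cell that is not loose at depth $j$ goes to the child containing $p_v$. List the loose cells in order, apply a uniform cyclic shift, and cut the list into four intervals that fill the children exactly.
5. In each box of depth $J$, assign the cells to slots arbitrarily.

The cells that are not loose occupy at most a fraction $1-\delta/2$ of each child. So step 4 is always possible, and the result is always legal.

**Theorem 5.** *Algorithm 2 returns a legal placement with $\mathbb E\,\mathrm{HPWL}\preceq\sqrt L+\sum_ec_e\operatorname{diam}X(e)$.*

*Proof.* Put $Z'=\{v:d(v,C_j)\le2t_j\text{ for some }j\}$, and fix a net $e$.

**(i) Crowding is rare.** Fix the tiling. By Lemma 4, one tile contributes $O(Kt_j^2)$ cells to the count for a box of depth $j$. The contributions of different tiles are independent, and their total mean is at most $1-\delta$ times the area. Even after conditioning on the translations of two tiles, Bernstein's inequality bounds the probability of crowding by $\exp(-\Omega(T^2/K))\le L^{-100}$.

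The set $X(B(v_e,2t_j))$ is covered by $O(L^8)$ pieces, each lying in one $t_j$-square and, after scaling, in one tile. Given the translation of its tile, a piece meets $O(1)$ boxes of depth $j$. Therefore

$$\mathbb P\big(v_e\in Z'\mid\text{the tiling and the translation of the tile of }v_e\big)\le L^{-80}.\tag{7}$$

**(ii) The case $v_e\notin Z\cup Z'$.** No cell of $e$ is loose at a depth with $t_j\ge d(e)$. So every $v\in e$ ends within $O(T(d(e)+a))$ of $p_v$.

A tile boundary or the wraparound splits $e$ with probability $O(T\operatorname{diam}X(e)/W)$. Hence $\mathbb E\operatorname{diam}p(e)\lesssim T\operatorname{diam}X(e)$. Since $d(e)\ge1$, this case contributes

$$\lesssim T\big(\operatorname{diam}X(e)+a\,d(e)\big)$$

to the expected length of $e$.

**(iii) The case $v_e\in Z\cup Z'$.** If $e$ stays in one box down to depth $J$, its length is $O(Ta)$. If it is first split at depth $j$, its length is $O(Tt_j)$, and one of three events has occurred.

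1. For some $i\le j$, the radius $\theta_it_i$ separates the cells of $e$. For a given $i$, this has probability at most $d(e)/t_i$. We charge it $O(Tt_i)$.
2. The tiling splits $e$, or $p(e)$ meets two boxes of depth $j$. This has probability $O(\operatorname{diam}X(e)/t_j)$.
3. All cells of $e$ are loose, and the cyclic shift splits them. The list has $\Omega(T^2t_j^2)$ entries. So, given the order, this has probability $O(\min(1,m_e/(Tt_j)^2))$.

By (6) and $\operatorname{diam}X(e)\le L^4d(e)$, the expected sum of these charges over all depths is $O(TL^5d(e))$.

The bounds for events 1 and 3 hold conditionally on all of step 1. Event 2 is determined by the conditioning in (7). So this case contributes at most

$$O(Ta)+O\big(TL^5d(e)\big)\big(1_Z(v_e)+L^{-80}\big).$$

Multiply the bounds in (ii) and (iii) by $c_e$ and sum over the nets. We have $\sum_ec_e\le\sum_ec_ed(e)=1$, $\mu(Z)\lesssim L^{-7}$ and $T\preceq1$. The theorem follows. ∎

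*Proof of Theorem 1.* By Theorems 4 and 5, a $\kappa$-regular system yields, with constant probability, a legal placement of wirelength $\preceq\sqrt{\kappa L\log M}$. Our normalization gives $\mathrm{OPT}\ge1$, and Theorem 3 supplies $\kappa=L^{1/3}$. Repeat the algorithm $O(L)$ times and keep the best placement. ∎

*Proof of Theorem 2.* The graph excludes a complete graph on $h\ge3$ vertices as a minor. Join its components by bridges of weight zero, which preserves this property. Replace $d$ by the shortest-path metric with edge lengths $d(e)$. Edge lengths do not change, and no distance decreases. So the objective value and (1) are preserved, and the diameter is at most $n^2$.

For such a metric and every $r$, there is a 1-Lipschitz embedding $\varphi_r$ that separates all pairs at distance at least $r/2$ by $\Omega_h(r)$ [19, 20]. Take $F_t=f_0\oplus\Phi_t$, $G_t=0$ and $\gamma=g_t=1$. In the terminology of Theorem 3, all shells $r\ge\ell^3s$ are negligible. Thus (A) always holds with $\kappa=1$, and (B) holds for $s=t/a$. This system is 1-regular, and the preceding proof applies. ∎

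## 6 Conclusion

We have shown that a rectified linear relaxation, rounded by correlated Gaussian disturbances, gives legal placements within a sublogarithmic factor of the minimum wirelength. Up to powers of $\log\log n$, the factor is $(\log n)^{2/3}$ for nets of bounded size and $(\log n)^{1/2}$ for minor-free graphs.

The guarantees are asymptotic, and we make no claim of practical efficiency. They assume equal square cells and no fixed terminals. They also require a fixed positive fraction of whitespace, which the $O(\log n)$ bound of [4] does not. Whether the exponent $1/2$ holds for all graphs remains open.
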